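\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,booktabs}
\usepackage{algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Partial Observability in Off-Policy Multi-Agent
Learning with Slowly Changing States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network can track a hidden state with vanishing error if the state changes with probability at most $\eps\to0$ per step. We show that off-policy learning can nevertheless need polynomially more data than with an observed state. Let $h\geq1$ be $\eps$ times the effective horizon. Consider at least four states, known sensors that distinguish them with bounded likelihood ratios, and i.i.d.\ behavioral actions with full support. For small $\eps$ and $\delta$ with $h/\delta\leq\eps^{-1/5}$, the minimax number of episodes of length $\lceil1/\eps\rceil$ needed to learn a $\delta$-optimal policy is of order $h/\delta^2$ when the state is observed. It is of order $h^{\min\{\alpha,2\}}/\delta^2$ when the state is hidden, with a logarithmic saving at $\alpha=2$. The exponent $\alpha$ always exceeds one. It is an explicit function of the R\'enyi divergences of the sensors and the smallest action probability. The lower bound holds for all $1\leq h\leq1/\eps$, and extends to adaptive dithered exploration and to policy evaluation from one trajectory. In the range of the matching bounds, repeating each behavioral action over a long block removes the gap.
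\end{abstract}

\section{Introduction}
A natural way to handle partial observability in multi-agent reinforcement learning (MARL) is to estimate the global state and then learn as though the estimate were exact. Zhaikhan, Khammassi, and Sayed~\cite{source} develop this approach by coupling adaptive social learning~\cite{ASL} with the off-policy actor-critic method of~\cite{Suttle}. Their scheme, called MARL+SL, is designed for states that change with probability of order $\eps$ per step, where social learning errs with probability $O(\eps\log\frac1\eps)$~\cite{Malek}. They bound the critic and actor errors in terms of this probability, and conclude that in slow environments the scheme can come arbitrarily close to its fully observed counterpart.

We ask how far this conclusion can be extended by \emph{any} algorithm. The answer depends on $h=\eps H$, where $H$ is the effective horizon. If the discount factor is fixed and $\eps\to0$, then $h\to0$, the state is unlikely to move within the horizon, and the effect of the actions on the state hardly matters. We study $h\geq1$, where this effect has to be learned.

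Learning it requires the agents to know which action caused each state change. Slow dynamics make a change easy to detect, but its time remains uncertain by a few steps, however small $\eps$ is. A randomizing behavioral policy usually plays several different actions during those steps. A change can be attributed with high confidence only when it falls inside a long run of one action, and long runs are rare. The balance between confidence and rarity produces a horizon exponent that varies continuously with the sensors and saturates at two.

Our contributions, for known sensors with bounded likelihood ratios and at least four states, are as follows: 1) we prove critic and actor lower bounds of order $h^{\min\{\alpha,2\}}$, up to a logarithm at $\alpha=2$, for $1\leq h\leq1/\eps$ and for every algorithm whose behavior keeps the probability of some fixed action bounded away from one; 2) for i.i.d.\ behavior, small $\eps$ and $\delta$, and $h/\delta\leq\eps^{-1/5}$, we match the actor bound up to constants, uniformly over all slow transition models; and 3) in the same range, we show that the order is $h$ if either the state is observed or the actions are held constant over long blocks. The lower bounds do not contradict the inequalities of~\cite{source}. They show that no change of estimator, step size, or network can make that scheme as sample-efficient as fully observed learning when $h$ is large.

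Section~\ref{sec:art} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:attr} introduces the exponent, the hard environments, and the estimator. Section~\ref{sec:theory} states the results, Section~\ref{sec:example} evaluates the exponent in examples, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{State of the art}\label{sec:art}
\subsection{Tracking-based solutions}
For slow hidden Markov chains, the optimal filter has error of order $\eps\log\frac1\eps$~\cite{KZ}, and smoothing reduces it to $O(\eps)$~\cite{Shue}. The filtering order is attained by social learning~\cite{Malek} and by linear recurrent filters, including for action-controlled chains~\cite{Zhao}. The works~\cite{Kayaalp,Ainur,source} use shared beliefs within reinforcement learning and bound the distance to a centralized or fully observed baseline. These results concern state estimation or particular algorithms, and give no lower bound on the data needed to learn a policy.

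\subsection{Learning with informative sensors}
With a generative model and observed states, the sample complexity of discounted control is linear in the horizon, up to logarithms, when values are normalized to $[0,1]$~\cite{Azar}. With hidden states and a known observation model, Russo, Metelli, and Restelli~\cite{Russo} estimate the transition model at the root-$n$ rate, assuming that its entries are bounded below. Chen et al.~\cite{Chen} prove lower bounds for online learning in revealing partially observable models. Our lower bound applies to every fixed admissible sensor, even an almost noiseless one, and it is driven by a transition probability of order $1/H$.

\subsection{Off-policy lower bounds}
The closest result in spirit is due to Hu and Wager~\cite{HuWager}. They show that off-policy evaluation is strictly harder with hidden states, with a minimax exponent determined by mixing time and policy overlap. Their class neither fixes the number of hidden states nor requires known, informative sensors. Following a question in~\cite{ZhangJiang}, the works~\cite{Jajoo,Luo} obtain exponential lower bounds under history-dependent logging. In~\cite{Jajoo}, observations are blank until the last stage and only an unbroken run of a ``hold'' action is informative. Long runs matter here as well. In our setting, however, the state space is fixed, the state can be decoded with vanishing error, and the behavior may be uniformly random. We are not aware of an earlier separation under these conditions, or of an earlier appearance of the exponent $\alpha$ in reinforcement learning.

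Several of our tools are classical. Perturbing a transition probability of order $1/H$ is the device of~\cite{Azar}, and we use two-point testing~\cite{Tsybakov} and a variant of the simulation lemma~\cite{Kearns}. The description of a change point by two random walks goes back to Hinkley~\cite{Hinkley}. Our tail exponents are of the Cram\'er--Kesten type~\cite{Kesten}. All estimates specific to our problem are proved below.

\section{Multi-Agent Model}\label{sec:model}
We use the decentralized partially observable model of~\cite{source}, with the following ingredients:
\begin{itemize}
\item $K\geq1$ agents, each with $A\geq2$ actions, and the joint action set $\widetilde{\mathcal A}$.
\item A state set $\mathcal S$ of finite size $S\geq4$, with a uniformly distributed initial state.
\item An unknown transition model $\Pk(s'|s,a)$, $a\in\widetilde{\mathcal A}$.
\item Known reward functions $r_k(s,a_k,s')\in[0,1]$, whose network average at time $n$ is $\bar r_n$.
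\item Known likelihoods $\Lk_k(\xi_k|s)$, with joint likelihood $\Lk_s(\xi)\triangleq\prod_{k}\Lk_k(\xi_k|s)$.
\end{itemize}

\begin{assumption}[\textbf{Sensors}]\label{as:sensors}
Given $s_n$, the joint observation $\xi_n$ has density $\Lk_{s_n}$ and is independent of the past. The distributions $\Lk_s$ are pairwise distinct, and $|\log(\Lk_s/\Lk_{s'})|\leq B$ for a finite constant $B$ and all $s,s'$.\qed
\end{assumption}

\begin{assumption}[\textbf{Slow dynamics}]\label{as:slow}
For a known $\eps\in(0,1/2]$, we have $\Pk(s|s,a)\geq1-\eps$ for all $s$ and $a$.\qed
\end{assumption}

Assumption~\ref{as:sensors} collects the likelihood assumptions of~\cite{source}. For a discount factor $\gamma$, define
\begin{equation}
J(\pi)\triangleq(1-\gamma)\,\E\sum_{n\geq0}\gamma^n\bar r_n,\qquad
H\triangleq\frac{\gamma}{1-\gamma},\qquad h\triangleq\eps H,\qquad
T\triangleq\lceil1/\eps\rceil .
\end{equation}
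We take $h\geq1$ throughout. A policy is any causal, possibly randomized, rule for choosing joint actions. Fix any class $\Pi$ of policies that contains the constant policies. It may consist of product policies that use the true state, of policies that use social learning beliefs, or of all policies implementable on a given graph. We call $\pi$ \emph{$\delta$-optimal} if $J(\pi)\geq\sup_{\pi'\in\Pi}J(\pi')-\delta$.

The learner receives a \emph{log} of $N$ episodes, each of length $T$ unless stated otherwise. The log contains the observations, actions, and rewards of all agents, so a lower bound applies to every communication graph. The behavioral policy draws each joint action from a distribution that may depend on the entire log so far.

\begin{assumption}[\textbf{Dithered behavior}]\label{as:dither}
There are a joint action $a^\circ$ and a number $b\in(0,1)$ such that, after every history, the behavioral policy selects $a^\circ$ with probability at most $b$.\qed
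\end{assumption}

This holds for MARL+SL whenever its behavioral policies have full support, since they are fixed functions of state estimates with finitely many values. It also holds for any online algorithm that plays a uniformly random action with a fixed positive probability at each step.

The symbols $c,C,\delta_0,\eps_0$ denote positive constants that depend only on the sensors and on $S,A,K,b$. The values of $c$ and $C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

\section{Attributing Transitions to Actions}\label{sec:attr}
\subsection{The exponent}
For $s\neq s'$, let $M_{ss'}(\lambda)\triangleq\int\Lk_s^{\lambda}\Lk_{s'}^{1-\lambda}$. This function is finite and strictly convex, equals one at $\lambda=0$ and $\lambda=1$, and tends to infinity with $\lambda$. Hence $M_{ss'}<1$ on $(0,1)$, and there is a unique $\kappa_{ss'}>0$ with
\begin{equation}\label{eq:kappa}
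b\,M_{ss'}(1+\kappa_{ss'})=1 .
\end{equation}
In terms of the R\'enyi divergence, $\kappa_{ss'}$ solves $\kappa D_{1+\kappa}(\Lk_s\|\Lk_{s'})=\log(1/b)$. We define
\begin{equation}\label{eq:alpha}
\alpha\triangleq1+\max_{s\neq s'}\,(\kappa_{ss'}+\kappa_{s's})>1,\qquad
\Phi\triangleq\int_0^h\min\{1,x^{1-\alpha}\}\,dx,\qquad
\Psi\triangleq\frac{h^2}{\Phi}.
\end{equation}
Then $h\leq\Psi\leq h^2$, and
\begin{equation}\label{eq:Psi}
\Psi\asymp\begin{cases}h^{\alpha},&\alpha<2,\\ h^2/(1+\log h),&\alpha=2,\\ h^2,&\alpha>2.\end{cases}
\end{equation}

The informal meaning of $\alpha$ is the following. Suppose that an action played with probability $b$ causes a change from $s$ to $s'$. To attribute the change with odds $x$, the run of that action must contain evidence of strength $x$ for $s$ before the change, and evidence of strength $x$ for $s'$ after it. These events have probabilities of order $x^{-\kappa_{ss'}}$ and $x^{-\kappa_{s's}}$. To resolve a transition probability $1/H$ against a background $\eps$, one needs odds $x=h$. For the worst pair of states, only a fraction $h^{1-\alpha}$ of the changes achieves this. When $\alpha>2$, it is cheaper to average over many ambiguous changes.

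\subsection{Hard environments}
Label a pair that attains the maximum in~\eqref{eq:alpha} as $0,1$, and two other states as $2,3$. Environment E1 has one parameter $u$. Its only state changes are
\begin{equation}\label{eq:hard}
\Pk(1|0,a^\circ)=u,\qquad
\Pk(1|0,a)=\Pk(3|0,a)=\frac\eps2\ \ (a\neq a^\circ),\qquad
\Pk(2|1,a)=\eps\ \ (\text{all }a).
\end{equation}
Every agent receives the reward $\one\{s\neq2\}$. Thus state $1$ is a hidden fault that later causes a breakdown, and state $3$ is safe. In state $0$, the team can wait by playing $a^\circ$, or gamble by playing anything else. We use two variants:
\begin{itemize}
\item E2 is a continuing version of E1. In every state $s\notin\{0,1\}$, each action $a\neq a^\circ$ causes, with probability $\eps$, the state to be redrawn uniformly from $\mathcal S\setminus\{1\}$. The chain is irreducible under i.i.d.\ behavior with full support.
\item E3 is E1 with state $1$ made absorbing and with the reward $\one\{s\neq1\}$.
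\end{itemize}
In each environment we compare the two values
\begin{equation}\label{eq:upm}
u_\pm\triangleq(1\pm\eta)u_0,\qquad u_0\triangleq\frac{\eps}{2+h},\qquad 0<\eta\leq\frac12 .
\end{equation}
Note that $1/3\leq u_0H<1$.

\subsection{An estimator of the transition model}
Suppose now that the joint actions are i.i.d.\ with a known distribution $q$, and let $b=\min_aq(a)>0$. Consider a block of $m$ steps that starts in $s$ and ends in $s'\neq s$, with actions $a_0,\dots,a_{m-1}$ and observations $\xi_1,\dots,\xi_m$. For an action $a$, put $z_t\triangleq\one\{a_t=a\}$ and
\begin{equation}\label{eq:Z}
\Lambda_t\triangleq\prod_{j=1}^t\frac{\Lk_s(\xi_j)}{\Lk_{s'}(\xi_j)},\qquad
Z\triangleq\frac{1-q(a)}{q(a)}\cdot\frac{\sum_{t=0}^{m-1}z_t\Lambda_t}{\sum_{t=0}^{m-1}(1-z_t)\Lambda_t}\in[0,\infty].
\end{equation}
For $i\in\{0,1\}$, let $Q_i$ be the following law of $(z,\xi)$. A change time $\tau$ is uniform on $\{0,\dots,m-1\}$. Given $\tau$, all variables are independent, with $z_\tau=i$, $z_t\sim\mathrm{Bernoulli}(q(a))$ for $t\neq\tau$, $\xi_j\sim\Lk_s$ for $j\leq\tau$, and $\xi_j\sim\Lk_{s'}$ for $j>\tau$. These two laws do not involve $\Pk$, and $Z$ is the ratio of the density of $Q_1$ to that of $Q_0$. We define the \emph{attribution statistic} $F$ by
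\begin{equation}\label{eq:F}
G\triangleq\min\{Z,2h\}\,\one\{Z\geq2\},\qquad g_i\triangleq\E_{Q_i}G,\qquad
F\triangleq\frac{G-g_0}{g_1-g_0}.
\end{equation}
Algorithm~\ref{alg} counts transitions, with $F$ in place of the unavailable indicator that $a$ caused the change. It is a batch procedure, and we make no claim about its cost in computation or communication.

\begin{algorithm}
\caption{Learning by attribution}\label{alg}
\begin{algorithmic}[1]
\State Set $m=\lceil\eps^{-1/2}\rceil$, $m'=\lfloor T/m\rfloor-1$, $n=m'\lceil N/(16S)\rceil$, $\rho=\max_{s\neq s'}M_{ss'}(1/2)$, and $d=\lceil\log\eps/\log\rho\rceil$.
\State Cut the first $mm'$ steps of each episode into $m'$ blocks of length $m$.
\State Decode the state at each block boundary by maximum likelihood from the next $d$ observations.
\State For each $s$, keep the first $n$ blocks that start in $s$. If there are fewer, return an arbitrary policy.
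\State For $s'\neq s$ and each $a$, let $\widehat p$ be the sum of $F$ over the kept blocks from $s$ to $s'$, divided by $nmq(a)$.
\State Let $\widehat\Pk(s'|s,a)$ be $\widehat p$ clipped to $[0,\eps]$, and choose the diagonal so that rows sum to one.
\State Return a policy in $\Pi$ that is $(\delta/2)$-optimal for $\widehat\Pk$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical results}\label{sec:theory}
The lower bounds rest on an estimate of the information that the log carries about $u$.

\begin{lemma}[\textbf{Information in the log}]\label{lem:info}
Under Assumptions~\ref{as:sensors}--\ref{as:dither}, with $h\geq1$, the Kullback--Leibler divergence of the law of the log under $u_-$ from its law under $u_+$ is at most
\begin{enumerate}
\item[(a)] $C\eta^2N(\Psi^{-1}+H^{-1})$, for $N$ episodes of any fixed finite length in E1;
\item[(b)] $C\eta^2(1+\eps n)(\Psi^{-1}+H^{-1})$, for one trajectory of $n$ steps in E2;
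\item[(c)] $C\eta^2N\Psi^{-1}$, for $N$ episodes of length $T$ in E3, if rewards are omitted from the log.\qed
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:info}. The term $H^{-1}$ arises because rewards, and side information used in the proof, occasionally reveal the state exactly. It is harmless when $h\leq1/\eps$, since then $\Psi\leq h^2\leq H$. We first apply the lemma to the critic, in the continuing setting used by~\cite{source}.

\begin{theorem}[\textbf{Critic lower bound}]\label{thm:critic}
Let Assumptions~\ref{as:sensors}--\ref{as:dither} hold, with $h\geq1$ and $\delta\leq\delta_0$. Let $v$ be the normalized value of state $0$ under the constant policy $a^\circ$. If an estimator based on one trajectory of $n$ steps is within $\delta$ of $v$ with probability at least $3/4$ in both versions of E2 with $\eta=40S\delta$, then
\begin{equation}
n\geq\frac{c\,\min\{\Psi,H\}}{\eps\,\delta^2}.
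\end{equation}
For $h\leq1/\eps$, this reads $n\geq c\,(\Psi/h)\,H/\delta^2$.\qed
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For comparison, suppose that states are observed and that the behavior is i.i.d.\ and plays $a^\circ$ with probability $b$. Each stay in state $0$ of E2 independently ends through $a^\circ$ with probability $bu/(bu+(1-b)\eps)\asymp1/h$, and successive stays begin $O(1/\eps)$ steps apart on average. Counting these endings estimates $v$ from $O(H/\delta^2)$ steps. Hiding the state therefore costs at least a factor of order $\Psi/h$ when $h\leq1/\eps$. The actor pays the same price.

\begin{theorem}[\textbf{Actor lower bound}]\label{thm:actor}
Let Assumptions~\ref{as:sensors} and~\ref{as:dither} hold, with $h\geq1$ and $\delta\leq\delta_0$. Suppose that, for all reward functions and all models satisfying Assumption~\ref{as:slow}, a learner returns a $\delta$-optimal policy from $N$ episodes with probability at least $3/4$.
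\begin{enumerate}
\item[(a)] For any fixed finite episode length, $N\geq c\min\{\Psi,H\}/\delta^2$. In particular, $N\geq c\Psi/\delta^2$ when $h\leq1/\eps$.
\item[(b)] If episodes have length $T$ and rewards are omitted from the log, then $N\geq c\Psi/\delta^2$ for every $h\geq1$.\qed
\end{enumerate}
\end{theorem}

The proof is also in Appendix~\ref{app:lower}. It compares the learner only with constant policies, which need no observations. The loss is thus a cost of learning, and does not come from acting on a wrong state estimate. Part (b) shows that, without logged rewards, the growth~\eqref{eq:Psi} persists as $\gamma\to1$ at fixed $\eps$.

To see that the exponent cannot be raised, we bound the moments of the attribution statistic.

\begin{lemma}[\textbf{Unbiased attribution}]\label{lem:F}
Under Assumption~\ref{as:sensors}, with $b=\min_aq(a)>0$, $m\geq1$, and $h\geq1$, the statistic~\eqref{eq:F} is well defined and satisfies
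\begin{equation}
\E_{Q_1}F=1,\qquad \E_{Q_0}F=0,\qquad \E_{Q_1}F^2\leq\frac{Ch}{\Phi},\qquad \E_{Q_0}F^2\leq\frac C\Phi .
\end{equation}\qed
\end{lemma}

The proof is in Appendix~\ref{app:F}. Define the \emph{minimax sample complexity} as the least $N$ for which some learner returns a $\delta$-optimal policy with probability at least $3/4$, from $N$ episodes of length $T$, for all reward functions and all models satisfying Assumption~\ref{as:slow}. Denote it by $N_{\rm hid}$ for i.i.d.\ actions from $q$, and by $N_{\rm obs}$ when the states are also logged. Denote it by $N_{\rm rep}$ when the states are hidden but an action is drawn from $q$ only once every $\lceil\eps^{-1/2}\rceil$ steps and is repeated in between.

\begin{theorem}[\textbf{Minimax rates}]\label{thm:rates}
Let Assumption~\ref{as:sensors} hold and let $b=\min_aq(a)>0$. If $\eps\leq\eps_0$, $\delta\leq\delta_0$, $h\geq1$, and $h/\delta\leq\eps^{-1/5}$, then
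\begin{equation}
N_{\rm hid}\asymp\frac{\Psi}{\delta^2},\qquad N_{\rm obs}\asymp N_{\rm rep}\asymp\frac{h}{\delta^2}.
\end{equation}
The first rate is attained by Algorithm~\ref{alg}.\qed
\end{theorem}

The proof is in Appendix~\ref{app:rates}. In this range, the price $N_{\rm hid}/N_{\rm obs}$ is of order $h^{\alpha-1}$, $h/(1+\log h)$, or $h$, according to whether $\alpha$ is below, equal to, or above two. At fixed $h$, its order does not improve as $\eps\to0$, although the tracking error vanishes. Moreover, the behaviors defining $N_{\rm hid}$ and $N_{\rm rep}$ have the same action distribution at every step. The price is therefore determined by the order in which the actions are played, and not only by their frequencies.

\section{Numerical illustration}\label{sec:example}
If each agent acts uniformly at random, then $b=A^{-K}$ and~\eqref{eq:kappa} becomes
\begin{equation}\label{eq:avg}
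\frac{\kappa}{K}\sum_{k=1}^KD_{1+\kappa}\big(\Lk_k(\cdot|s)\,\|\,\Lk_k(\cdot|s')\big)=\log A .
\end{equation}
The exponent depends on the \emph{average} divergence over the network. Replicating the agents improves state estimation but leaves $\alpha$ unchanged, because it also makes runs of one joint action rarer.

As an example, let $S=4$ and $A=2$. Let each agent observe the true state with probability $p\in(1/4,1)$ and each other state with probability $p'=(1-p)/3$. Solving~\eqref{eq:avg} gives, for every $K$,
\begin{equation}
\alpha=\frac{2}{\log(p/p')}\operatorname{arcosh}\frac{1-p'}{\sqrt{pp'}} .
\end{equation}
The following rounded values are evaluations of this formula.
\begin{center}
\begin{tabular}{lcccc}
\toprule
Sensor accuracy $p$ & $0.97$ & $0.85$ & $0.70$ & $0.55$\\
\midrule
Exponent $\alpha$ & $1.31$ & $1.56$ & $1.95$ & $2.69$\\
Order of the price & $h^{0.31}$ & $h^{0.56}$ & $h^{0.95}$ & $h$\\
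\bottomrule
\end{tabular}
\end{center}
Local sensing, as in the pistonball task considered in~\cite{source}, is less favorable. Suppose that some pair of states is distinguished by only a bounded number of agents, whose log-likelihood ratios are bounded uniformly in $K$. The sum in~\eqref{eq:avg} then stays bounded, so $\alpha>2$ in every sufficiently large network.

\section{Conclusion}\label{sec:conclusion}
Accurate tracking of a slow state does not make off-policy learning as efficient as full observation. Under dithered behavior, state changes must also be attributed to actions, and the cost of this is described by the exponent~\eqref{eq:alpha}. The matching upper bound was proved only for i.i.d.\ behavior and $h/\delta\leq\eps^{-1/5}$. The minimax rate for longer horizons remains open. So do the dependence of the constants on $S$ and $K$, and the shortest period of action repetition that restores the fully observed rate.

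\appendices
\section{Proof of Lemma~\ref{lem:info}}\label{app:info}
\begin{proof}
We use $T\leq2/\eps$ and $(1-\eps)^T\geq1/8$. Steps 1--5 prove (a) and (b), and Step 6 proves (c).

\emph{Step 1: Segments.} Adding information to the log can only increase the divergence. We announce $s_n$ whenever $n$ is a multiple of $T$, $n$ is the last index of the episode, or one of $s_{n-1},s_n$ lies outside $\{0,1\}$. The behavioral policy ignores these announcements. A \emph{segment} runs from an announcement of state $0$ to the next announcement. After an announcement of any other state, the law of the data up to the next announcement does not depend on $u$.

In E1, state $0$ is never re-entered and is left with conditional probability at least $(1-b)\eps$ per step. An episode therefore has at most $(1-e^{-(1-b)})^{-1}$ segments on average. In E2, a segment starts at a multiple of $T$ or at a return to $0$, so there are at most $1+2\eps n$ segments on average. By the chain rule, it suffices to show that, given any past, one segment contributes at most
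\begin{equation}\label{eq:goal}
C\eta^2(\Psi^{-1}+H^{-1})
\end{equation}
to the divergence. Fix the past, restart the clock at the beginning of the segment, and let $T'\leq T$ be the time of the next scheduled announcement. From now on, expectations are taken under $u=u_+$.

\emph{Step 2: Reduction to a posterior probability.} Let $I$ indicate that the segment contains a change from $0$ to $1$ under $a^\circ$. Let $k\leq T$ count the steps at which $a^\circ$ is played in state $0$ and the state does not change. If the states were observed, the likelihood ratio of $u_-$ to $u_+$ would be
\begin{equation}
\Upsilon=\Big(\frac{u_-}{u_+}\Big)^{I}\Big(\frac{1-u_-}{1-u_+}\Big)^{k}.
\end{equation}
The first factor lies in $[1-2\eta I,1]$. The second lies between $1$ and $e^{2T(u_+-u_-)}\leq e^{8\eta/(2+h)}$. Hence $|\Upsilon-1|\leq2\eta I+C\eta/h$. The likelihood ratio of the segment's data $\mathcal D$ is $\E[\Upsilon|\mathcal D]$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence, the segment contributes at most
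\begin{equation}\label{eq:chi}
\E\big(\E[\Upsilon|\mathcal D]-1\big)^2\leq C\eta^2\big(\E W^2+h^{-2}\big),\qquad W\triangleq\Pb(I=1|\mathcal D).
\end{equation}
Since $h^{-2}\leq\Psi^{-1}$, it remains to prove $\E W^2\leq C(\Psi^{-1}+H^{-1})$.

\emph{Step 3: The posterior of the change time.} If the segment ends in state $0$ or $3$, then $W=0$. Otherwise there is a unique $\tau$ with $s_\tau=0$ and $s_{\tau+1}=1$. The values of $\tau$ compatible with the announcements, which we call \emph{candidates}, are $0,\dots,T'-1$ if the segment ends in state $1$. They are $0,\dots,n-2$ if it ends by entering state $2$ at time $n$.

Put $z_t=\one\{a_t=a^\circ\}$ and $\mu_t=\Pb(\tau=t|\mathcal D)$, both taken to be zero when $t$ is not a candidate. The behavioral probabilities are functions of the log and cancel in Bayes' rule. Thus, over the candidates,
\begin{equation}
\mu_t\propto w_t\,\theta_t\,\Lambda_t,\qquad
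\Lambda_t=\prod_{j=1}^t\frac{\Lk_0(\xi_j)}{\Lk_1(\xi_j)},\qquad
w_t=\begin{cases}u,&z_t=1,\\ \eps/2,&z_t=0,\end{cases}
\end{equation}
where $\theta_t\in[1/8,1]$ is a product of at most $T$ probabilities of staying in place. For any two candidates $t,\sigma$, we obtain
\begin{equation}\label{eq:compare}
\mu_t\leq8\,\frac{w_t\Lambda_t}{w_\sigma\Lambda_\sigma},\qquad\text{and also}\qquad\frac{u}{\eps/2}\leq\frac3h .
\end{equation}
Since $W=\sum_tz_t\mu_t$ and $z_iz_t\mu_t$ is a function of $\mathcal D$,
\begin{equation}\label{eq:pairs}
\E W^2\leq2\sum_{0\leq i\leq t<T'}\E[z_i\mu_iz_t\mu_t]
=2\sum_{0\leq i\leq t<T'}\E\big[\one\{\tau=i\}z_iz_t\mu_t\big].
\end{equation}

\emph{Step 4: Removing the dependence on the history.} Realize the segment using independent variables $\xi_n^0\sim\Lk_0$, $\xi_n^1\sim\Lk_1$, and $U_n,V_n$ uniform on $[0,1]$, for $n\in\mathbb Z$. In state $s\in\{0,1\}$, the observation is $\xi_n^s$. The action $a^\circ$ is played exactly when $U_n$ is at most its behavioral probability, so $U_n>b$ forces $a_n\neq a^\circ$. State $0$ is left under $a^\circ$ exactly when $V_n\leq u$, and state $1$ is left exactly when $V_n\leq\eps$. All other choices use further independent randomness.

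Fix $i\leq t$. Let $\sigma_-$ be the last $n<i$ with $U_n>b$, and $\sigma_+$ the first $n>t$ with $U_n>b$. Define
\begin{equation}
X=\prod_{j=\sigma_-+1}^{i}\frac{\Lk_0(\xi^0_j)}{\Lk_1(\xi^0_j)},\qquad
R=\prod_{j=i+1}^{t}\frac{\Lk_0(\xi^1_j)}{\Lk_1(\xi^1_j)},\qquad
Y=\prod_{j=t+1}^{\sigma_+}\frac{\Lk_1(\xi^1_j)}{\Lk_0(\xi^1_j)}.
\end{equation}
The variables $X,R,Y,V_i$ are independent, and $\E R^\lambda=M_{01}(\lambda)^{t-i}$. Let $\mathcal B$ be the event that $\sigma_-<0$, or $\sigma_+\geq T'$, or $V_n\leq\eps$ for some $i<n\leq\sigma_+$. This event is independent of $(R,V_i)$, and
\begin{equation}\label{eq:bad}
\Pb(\mathcal B)\leq b^i+b^{T'-1-t}+\eps\Big(t-i+\frac1{1-b}\Big).
\end{equation}

Suppose that $\tau=i$ and $z_i=z_t=1$. Then $V_i\leq u$, and~\eqref{eq:compare} with $\sigma=i$ gives $\mu_t\leq\min\{1,8R\}$. Outside $\mathcal B$, both $\sigma_-$ and $\sigma_+$ are candidates at which $a^\circ$ is not played. In that case~\eqref{eq:compare} also gives $\mu_t\leq24RX/h$ and $\mu_t\leq24Y/h$. Consequently,
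\begin{equation}\label{eq:term}
\E\big[\one\{\tau=i\}z_iz_t\mu_t\big]\leq24u\Big(\E\min\Big\{1,R,\frac{RX}h,\frac Yh\Big\}+\Pb(\mathcal B)\,\E\sqrt R\Big).
\end{equation}

We next bound the tails of $X$ and $Y$. The number $\nu=i-\sigma_-\geq1$ of factors in $X$ satisfies $\Pb(\nu>j)=b^j$. By~\eqref{eq:kappa}, the process
\begin{equation}
\mathcal M_j=\one\{\nu>j\}\prod_{l=0}^{j-1}\Big(\frac{\Lk_0(\xi^0_{i-l})}{\Lk_1(\xi^0_{i-l})}\Big)^{\kappa_{01}},\qquad j\geq0,
\end{equation}
is a nonnegative martingale with mean one. Also $X^{\kappa_{01}}\leq e^{B\kappa_{01}}\mathcal M_{\nu-1}\leq e^{B\kappa_{01}}\sup_j\mathcal M_j$. The maximal inequality, and the same argument for $Y$, give
\begin{equation}\label{eq:tails}
\Pb(X>x)\leq Cx^{-\kappa_{01}},\qquad\Pb(Y>x)\leq Cx^{-\kappa_{10}},\qquad x>0 .
\end{equation}

\emph{Step 5: Summation.} Choose $\lambda_0\leq\kappa_{01}$ and $\lambda_1\leq\kappa_{10}$ in $(0,1)$ as follows. If $\alpha\leq2$, take $\lambda_0=\kappa_{01}$ and $\lambda_1=\kappa_{10}$. If $\alpha>2$, take them with $\lambda_0+\lambda_1>1$, which is possible because $\min\{\kappa_{01},1\}+\min\{\kappa_{10},1\}>1$. In both cases,~\eqref{eq:tails} holds with the exponents $\lambda_0,\lambda_1$, and $\int_0^h\min\{1,x^{-\lambda_0-\lambda_1}\}dx\leq C\Phi$.

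Put $\varrho=\min\{1,R\}$. Integrating the conditional tail and using $(R/\varrho)^{\lambda_0}\varrho^{-\lambda_1}\geq1$, we get
\begin{align}
\E\Big[\min\Big\{1,R,\frac{RX}h,\frac Yh\Big\}\Big|R\Big]
&=\frac\varrho h\int_0^h\Pb\Big(X>\frac{\varrho x}R\Big|R\Big)\Pb(Y>\varrho x|R)\,dx\nonumber\\
&\leq\frac{C\Phi}h\,\varrho\Big(\frac R\varrho\Big)^{\lambda_0}\varrho^{-\lambda_1}
\leq\frac{C\Phi}h\big(R^{\lambda_0}+R^{1-\lambda_1}\big).
\end{align}
The numbers $\lambda_0$, $1-\lambda_1$, and $1/2$ lie in $(0,1)$, so the largest value $\zeta$ of $M_{01}$ at these three points is below one. Combining~\eqref{eq:pairs}, \eqref{eq:bad}, and~\eqref{eq:term},
\begin{equation}
\E W^2\leq Cu\sum_{0\leq i\leq t<T'}\zeta^{t-i}\Big(\frac\Phi h+b^i+b^{T'-1-t}+\eps(t-i+1)\Big)
\leq Cu\Big(\frac{T\Phi}h+1\Big).
\end{equation}
Since $u\leq3/(2H)$ and $uT\leq3/h$, the right-hand side is at most $C(\Psi^{-1}+H^{-1})$. This proves~\eqref{eq:goal}, and hence (a) and (b).

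\emph{Step 6: Part (c).} In E3, announce only the states outside $\{0,1\}$, and treat each whole episode as one segment. Step 2 is unchanged. If any state is announced, then $W=0$, because state $1$ is absorbing. Otherwise the candidates are $-1,0,\dots,T$, where $-1$ means $s_0=1$ and $T$ means $s_T=0$. Start the product defining $\Lambda_t$ at $j=0$, and put $z_{-1}=z_T=0$. As the initial state is uniform, Step 3 holds with $w_{-1}=w_T=1\geq\eps/2$.

In Step 4, replace $\sigma_-$ by $\max\{\sigma_-,-1\}$ and $\sigma_+$ by $\min\{\sigma_+,T\}$. On $\{\tau=i\}$, these are always candidates with weight at least $\eps/2$, so the event $\mathcal B$ is not needed. The bounds~\eqref{eq:tails} hold for the shortened products, since they were derived from $\sup_j\mathcal M_j$. Step 5 now gives $\E W^2\leq C/\Psi$, and the chain rule over the $N$ episodes completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:critic} and~\ref{thm:actor}}\label{app:lower}
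Take $\eta=40S\delta$ and $\delta_0\leq1/(80S)$. If a test distinguishes $u_-$ from $u_+$ with both error probabilities at most $1/4$, then the two laws of the log are at total variation distance at least $1/2$. By Pinsker's inequality, their divergence is at least $1/2$.

\begin{proof}[Proof of Theorem~\ref{thm:critic}]
Under the constant policy $a^\circ$, state $2$ of E2 is absorbing. Solving the Bellman equations in states $1$ and $0$ gives
\begin{equation}
v=1-\frac h{1+h}\cdot\frac{uH}{1+uH}.
\end{equation}
The values at $u_-$ and $u_+$ differ by at least $\eta u_0H/(1+u_0H)^2\geq3\eta/16>2\delta$, so the estimator yields such a test. Lemma~\ref{lem:info}(b) gives $1+\eps n\geq c\min\{\Psi,H\}/\delta^2$. For small $\delta_0$ the right-hand side is at least two, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:actor}]
We show that, in E1 and in E3, no policy is $\delta$-optimal for both $u_-$ and $u_+$, even if it sees the states. The learner then yields a test, and parts (a) and (c) of Lemma~\ref{lem:info} give the two claims.

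Actions matter only when $s_0=0$. Given $s_0=0$, let $x_u(\pi)=\E\gamma^{\tau+1}$, where $\tau+1$ is the time of entry into state $1$ and $\gamma^\infty=0$. Then $J(\pi)$ equals a policy-independent term minus $\ell\,x_u(\pi)/S$, where $\ell=h/(1+h)$ in E1 and $\ell=1$ in E3. In both cases $\ell\geq1/2$.

Let $x_0=h/(2+2h)\leq1/2$. Direct substitution gives
\begin{equation}
\gamma\Big(\frac\eps2+(1-\eps)x_0\Big)-x_0=0,\qquad
\gamma\big(u+(1-u)x_0\big)-x_0=\gamma(u-u_0)(1-x_0).
\end{equation}
These are the one-step discounted increments, under $a\neq a^\circ$ and under $a^\circ$, of the function equal to $x_0,1,0$ in states $0,1,3$. Summing them until the exit from state $0$ yields
\begin{equation}\label{eq:perf}
x_u(\pi)=x_0+\gamma(u-u_0)(1-x_0)\,y_u(\pi),\qquad
y_u(\pi)\triangleq\E\Big[\sum_{n\geq0}\gamma^n\one\{s_n=0,a_n=a^\circ\}\,\Big|\,s_0=0\Big].
\end{equation}
A constant policy $a\neq a^\circ$ has $y_u=0$. The constant policy $a^\circ$ has $y_u=\bar y_u\triangleq\sum_{k\geq0}\gamma^k(1-u)^k$.

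Run $\pi$ with the state frozen at $0$. The law of the resulting action sequence does not depend on $u$. Let $n_0<n_1<\cdots$ be the times at which it plays $a^\circ$, so that $n_k\geq k$. Then
\begin{equation}
y_u(\pi)=\E\sum_k\gamma^{n_k}(1-\eps)^{n_k-k}(1-u)^k,
\end{equation}
and a termwise comparison gives $y_{u_-}(\pi)-y_{u_+}(\pi)\leq\bar y_{u_-}-\bar y_{u_+}$. Compare $\pi$ with a constant policy $a\neq a^\circ$ under $u_+$, and with the constant policy $a^\circ$ under $u_-$. By~\eqref{eq:perf}, its two suboptimalities sum to at least
\begin{equation}
\frac\ell S\,\gamma\eta u_0(1-x_0)\big[y_{u_+}(\pi)+\bar y_{u_-}-y_{u_-}(\pi)\big]
\geq\frac{\eta}{4S}\,\gamma u_0\bar y_{u_+}
=\frac\eta{4S}\cdot\frac{u_0H}{1+u_+H}\geq\frac\eta{18S}.
\end{equation}
This exceeds $2\delta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:F}}\label{app:F}
\begin{proof}
We first show that
\begin{equation}\label{eq:Ztail}
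Q_1(Z\geq2x)\geq c\,x^{1-\alpha},\qquad x\geq1 .
\end{equation}
Condition on $\tau$, and extend the i.i.d.\ sequences on both sides of $\tau$ to infinite sequences. Since $z_\tau=1$ and $1-q(a)\geq b$,
\begin{equation}\label{eq:Zlow}
Z\geq\frac b{D_-+D_+},\qquad D_\pm\triangleq\sum_{j\geq1}(1-z_{\tau\pm j})\,e^{-Y_j^\pm},
\end{equation}
where
\begin{equation}
Y_j^+=\sum_{l=1}^j\log\frac{\Lk_{s'}(\xi_{\tau+l})}{\Lk_s(\xi_{\tau+l})},\qquad
Y_j^-=\sum_{l=0}^{j-1}\log\frac{\Lk_s(\xi_{\tau-l})}{\Lk_{s'}(\xi_{\tau-l})}.
\end{equation}
The variables $D_-$ and $D_+$ are independent.

For $y>0$, let $\nu$ be the first $j$ with $Y_j^+\geq y$. The walk has positive drift and steps at most $B$, so $\nu<\infty$ almost surely and $Y^+_\nu\leq y+B$. By~\eqref{eq:kappa}, the process $b^j\exp(\kappa_{s's}Y_j^+)$ is a martingale, and it is bounded up to time $\nu$. Optional stopping gives $\E b^\nu\geq e^{-\kappa_{s's}(y+B)}$. Hence the event $z_{\tau+1}=\dots=z_{\tau+\nu}=1$ has probability $\E q(a)^\nu\geq e^{-\kappa_{s's}(y+B)}$.

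By the strong Markov property, $\Sigma=\sum_{j>\nu}\exp(Y^+_\nu-Y^+_j)$ is independent of this event. Moreover, $\E\sqrt\Sigma\leq\sum_{j\geq1}M_{ss'}(1/2)^j<\infty$, so $\Pb(\Sigma\leq C_0)\geq1/2$ for a constant $C_0\geq1$. Therefore
\begin{equation}
\Pb\big(D_+\leq C_0e^{-y}\big)\geq\tfrac12e^{-\kappa_{s's}(y+B)}.
\end{equation}
The same bound holds for $D_-$ with $\kappa_{ss'}$. Taking $e^y=4C_0x/b$ in~\eqref{eq:Zlow} and using $\kappa_{ss'}+\kappa_{s's}\leq\alpha-1$ proves~\eqref{eq:Ztail}. Integrating this tail bound gives
\begin{equation}
g_1=2\int_0^hQ_1\big(Z\geq2\max\{1,x\}\big)\,dx\geq c\,\Phi .
\end{equation}

Since $Z$ is the ratio of the two densities, $\E_{Q_0}[ZG]\leq g_1$. The inequalities $2G\leq ZG$, $G^2\leq ZG$, and $G\leq2h$ then give
\begin{equation}
g_0\leq g_1/2,\qquad\E_{Q_0}G^2\leq g_1,\qquad\E_{Q_1}G^2\leq2hg_1 .
\end{equation}
Thus $F$ is well defined and has the stated means. For $i=0,1$ we have $\E_{Q_i}(G-g_0)^2\leq\E_{Q_i}G^2$, because $0\leq g_0\leq g_i$. It follows that $\E_{Q_0}F^2\leq4/g_1$ and $\E_{Q_1}F^2\leq8h/g_1$.
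\end{proof}

\section{Proof of Theorem~\ref{thm:rates}}\label{app:rates}
\begin{lemma}[\textbf{Model error}]\label{lem:sim}
Let $\Pk$ satisfy Assumption~\ref{as:slow}, with $\eps\leq1/S$ and $H\geq1$. Let $\widehat\Pk$ be a transition model whose off-diagonal entries lie in $[0,\eps]$. Suppose that each of them differs from the corresponding entry $p$ of $\Pk$ by at most $\theta\sqrt{(p+1/H)/H}$. Then, for every policy, the values of $J$ in the two models differ by at most $5S\theta$.
\end{lemma}
\begin{proof}
Let $\Pk'$ take its off-diagonal entries from $\widehat\Pk$ where $p\geq1/H$, and from $\Pk$ elsewhere. In one row, let $\Delta$ denote the differences between $\Pk'$ and $\Pk$ at the off-diagonal entries with $p\geq1/H$. Then $\sum\Delta^2/p\leq2S\theta^2/H$, and $(\sum\Delta)^2\leq\eps\sum\Delta^2/p$ by the Cauchy--Schwarz inequality. The $\chi^2$ divergence of this row of $\Pk'$ from that of $\Pk$ is therefore at most $4S\theta^2/H$. Corresponding rows of $\Pk'$ and $\widehat\Pk$ are within $\sqrt2S\theta/H$ in total variation.

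Use the chain rule and Pinsker's inequality for the first comparison, and a stepwise coupling for the second. Under any policy, the laws of the first $n$ transitions in $\Pk$ and $\widehat\Pk$ are then within
\begin{equation}
\theta\sqrt{2Sn/H}+\sqrt2S\theta n/H
\end{equation}
in total variation. The reward $\bar r_n\in[0,1]$ depends on $n+1$ transitions, and $\sum_n(1-\gamma)\gamma^n(n+1)=H+1\leq2H$. By Jensen's inequality, the values differ by at most $2\sqrt S\theta+2\sqrt2S\theta\leq5S\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
\emph{Lower bounds.} Take $a^\circ$ with $q(a^\circ)=b$. Since $h\leq1/\eps$, Theorem~\ref{thm:actor}(a) gives $N_{\rm hid}\geq c\Psi/\delta^2$. With observed states and any behavior, the divergence between the two versions of E1 is at most
\begin{equation}
NT\,\frac{(u_+-u_-)^2}{u_+(1-u_+)}\leq\frac{CN\eta^2}h .
\end{equation}
The testing argument of Appendix~\ref{app:lower} then gives $N_{\rm obs},N_{\rm rep}\geq ch/\delta^2$.

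\emph{Upper bound on $N_{\rm hid}$.} Run Algorithm~\ref{alg} with $N=\lceil C_1\Psi/\delta^2\rceil$, where the constant $C_1\geq1$ is chosen first and $\eps_0$ afterwards. By hypothesis, $C_1\leq N\leq2C_1\eps^{-2/5}$. For small $\eps_0$, we have $d\leq m$, $\eps m\leq1$, and $nm\asymp N/\eps$. We bound four failure probabilities by $1/20$ each.

\emph{1) Decoding.} The state changes within a decoding window with probability at most $\eps d$. If it does not change, the Bhattacharyya bound shows that maximum likelihood errs with probability at most $S\rho^d\leq S\eps$. There are at most $NT/m$ boundaries, so some boundary is misdecoded with probability at most
\begin{equation}
CN\sqrt\eps\log(1/\eps)\leq CC_1\eps^{1/10}\log(1/\eps).
\end{equation}
This is below $1/20$ for small $\eps_0$. We may therefore analyze the version of the algorithm that is given the true boundary states.

\emph{2) Number of blocks.} An episode starts in $s$ and stays there throughout with probability at least $1/(8S)$. For large $C_1$, Hoeffding's inequality shows that, with probability at least $19/20$, every $s$ has at least $N/(16S)$ such episodes, and hence at least $n$ blocks.

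\emph{3) Ideal blocks.} By the Markov property, the successive blocks that start in $s$ can be read from an infinite i.i.d.\ sequence. Call a block \emph{blank} if it ends in $s$; the estimator ignores its contents. Define an \emph{ideal} block as follows. For each $s'\neq s$ and each $a'$, with probability $m\,q(a')\Pk(s'|s,a')$, it has a single change, to $s'$, at a uniform time $\tau$. In that case $a_\tau=a'$, the other actions are i.i.d.\ from $q$, and the observations are drawn from the sensors. With the remaining probability it is blank.

The nonblank part of this law has mass at most $\eps m$. On blocks with exactly one change, the true density is the ideal density multiplied by a product of $m-1$ probabilities of staying in place, which lies in $[1-\eps m,1]$. A true block has two or more changes with probability at most $(\eps m)^2$. The two laws are thus within $2(\eps m)^2$ in total variation. We can couple the first $n$ blocks of all $S$ sequences to i.i.d.\ ideal blocks, with failure probability at most
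\begin{equation}
2Sn(\eps m)^2\leq CN\eps m\leq CC_1\eps^{1/10}.
\end{equation}
This is also below $1/20$ for small $\eps_0$.

\emph{4) Estimation error.} Fix $s'\neq s$ and $a$, and let $p=\Pk(s'|s,a)$. With probability $mq(a)p$, an ideal block changes to $s'$ under $a$, and then $(z,\xi)$ has law $Q_1$. With probability at most $m\eps$, it changes to $s'$ under another action, and then $(z,\xi)$ has law $Q_0$. By Lemma~\ref{lem:F}, the estimate computed from ideal blocks satisfies $\E\widehat p=p$ and
\begin{equation}\label{eq:var}
\operatorname{Var}\widehat p\leq\frac{mq(a)p\,\E_{Q_1}F^2+m\eps\,\E_{Q_0}F^2}{n\,m^2q(a)^2}
\leq\frac{C\eps(ph+\eps)}{N\Phi}=\frac{C\Psi}N\cdot\frac{p+1/H}H .
\end{equation}
Apply Chebyshev's inequality and a union bound over at most $S^2A^K$ triples. For large $C_1$, with probability at least $19/20$, all estimates meet the accuracy required by Lemma~\ref{lem:sim} with $\theta=\delta/(20S)$. Clipping does not increase their errors.

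Outside these four failure events, the model $\widehat\Pk$ gives the value of every policy to within $\delta/4$. The returned policy is then $\delta$-optimal, and this happens with probability at least $4/5$.

\emph{Upper bounds on $N_{\rm obs}$ and $N_{\rm rep}$.} With observed states, replace $F$ by the indicator that $a$ was played at the first change in the block. With repeated actions, replace $F$ by the indicator that $a$ is the block's action, and let all actions in a nonblank ideal block equal $a'$. Steps 1)--3) are unchanged. In both cases, on an ideal block, $F$ equals one if $a$ caused the change and zero otherwise. Hence~\eqref{eq:var} holds with both $\Phi$ and $\Psi$ replaced by $h$, and $\lceil C_1h/\delta^2\rceil$ episodes suffice.
\end{proof}

\end{document}
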